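\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Lower Bounds for Randomized Primal-Dual Methods\\ under Biased Block Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized primal-dual methods for saddle point problems with $p$ dual blocks converge at the rate $\cO(1/N)$ when the blocks are drawn uniformly. We show that this rate is lost if the probabilities may fluctuate in time by a relative amount $\delta>0$, however small. Our lower bound concerns linear incremental methods, a class with arbitrary predetermined coefficients and unlimited memory. On linear systems, this class contains the method of Dang and Lan under every choice of its parameter sequences. For $N\ge p\ge 3$, each such method has worst-case expected residual at least of order $(p/N)^{1-\arcsin(\delta/2)/\pi}$, already on systems of three equations. When the bias is measured spectrally, with level $\kappa\in(0,1)$, and $p$ exceeds a constant depending on $\kappa$, we find the optimal exponent of the class exactly: it is $1-\arcsin(\kappa)/\pi$. Finally, we give a method outside the class that records when each block was last drawn. For every $\delta<1$ it attains, after a short warm-up, the rate $\cO(p/N)$ on general bilinear problems that have a saddle point.

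\medskip
\noindent\textbf{Keywords.} Saddle Point Optimization, Block Coordinate Methods, Lower Complexity Bounds, Biased Sampling, Robustness
\end{abstract}

\section{Introduction}

Randomized block methods suit data that are spread over many machines, because an iteration involves one machine and needs no global synchronization. Their analysis usually assumes that the active machine is drawn from a fixed distribution. If the machines run on their own clocks, however, this distribution is known only approximately and changes with the load. Plain coordinate descent tolerates such changes, since every step decreases the objective. We study what they cost a primal-dual method.

The problems under consideration have the form
\begin{equation}\label{spp}
\min_{x\in X}\ \max_{y\in Y}\ \cL(x,y):=h(x)+\langle Ax,y\rangle-J(y),
\end{equation}
where $Y=Y_1\times\dots\times Y_p$, $J(y)=\sum_i J_i(y_i)$ and $A=(A_1;\dots;A_p)$. The sets $X\subseteq\R^n$, $Y_i\subseteq\R^{m_i}$ and the functions $h$, $J_i$ are closed and convex. The randomized primal-dual (RPD) method of Dang and Lan \cite{DL} starts with $x^0=x^1$. In iteration $t$ it draws a block $i=i_t$, keeps the other blocks unchanged, and computes
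\begin{equation}\label{rpd}
\begin{aligned}
y_i^{t+1}&=\argmin_{v\in Y_i}\ J_i(v)-\big\langle A_i\big(x^t+q_{t-1}(x^t-x^{t-1})\big),v\big\rangle+\tfrac{\tau_t}{2}\|v-y_i^t\|^2,\\
x^{t+1}&=\argmin_{x\in X}\ h(x)+\langle Ax,y^{t+1}\rangle+\tfrac{\eta_t}{2}\|x-x^t\|^2 .
\end{aligned}
\end{equation}
Its output is a weighted average of the iterates. Under uniform sampling, Dang and Lan obtain the rate $\cO(1/N)$ for both bounded and unbounded sets, and they close by asking what other distributions can achieve.

Related methods were analyzed in \cite{ZX,GXZ}. For a fixed and known distribution, the stochastic primal-dual hybrid gradient (SPDHG) method \cite{CERS} converges almost surely and has an $\cO(1/N)$ expected gap \cite{AFC}. Oracle lower bounds for bilinear problems, finite sums and linear systems appear in \cite{OX,WS,DEM}. There the algorithm chooses its own queries, so these bounds do not measure the effect of imperfect sampling.

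We ask how far the sampling assumption of \cite{DL} can be relaxed. Suppose that each conditional probability lies between $(1-\delta)/p$ and $(1+\delta)/p$, and define
\begin{equation}\label{alpha}
\alpha(\kappa):=1-\tfrac1\pi\arcsin\kappa,\qquad 0\le\kappa<1 .
\end{equation}
Our main result is that for $p\ge3$ no choice of the sequences $q_t,\tau_t,\eta_t$ and of the output weights guarantees an expected residual of smaller order than $(p/N)^{\alpha(\delta/2)}$ on unconstrained linear systems. Thus any fixed bias costs a power of $N$. The bound holds for all \emph{linear incremental methods}, in which the primal step and the extrapolation are replaced by an arbitrary linear rule with predetermined coefficients. The reason is that three blocks with time-varying probabilities can imitate a \emph{complex} eigenvalue of $A^TA$.

Two further results show the limits of this obstruction. First, if the bias is measured spectrally, with level $\kappa$, and $p$ is large enough in terms of $\kappa$, then $\alpha(\kappa)$ is exactly the best exponent in the class. It falls from $1$ to $1/2$ as $\kappa$ grows from $0$ to $1$. Second, some restriction on the method is necessary. A method that records when each block was last drawn keeps the rate $\cO(p/N)$ on \eqref{spp} for every $\delta<1$, provided a saddle point exists.

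The closest earlier work concerns inexact gradients. Devolder, Glineur and Nesterov \cite{DGN} showed that fast methods must accumulate additive oracle errors, and Lessard, Recht and Packard \cite{LRP} studied relative errors with tools from robust control. In our setting every block computation is exact, and only the probabilities are perturbed. We also borrow several techniques. (a) The reduction of methods with predetermined coefficients to polynomials follows \cite{AS}. Complex spectra and conformal maps were used for games in \cite{ASMLG}, and the dependence of polynomial inequalities on a corner angle goes back to Szeg\H{o} \cite{Sz}. (b) Our matching method combines Bode's constant-phase loop \cite{Bode} with a small-gain argument \cite{Zames}. (c) Our last method combines dual coordinate ascent inside a proximal loop \cite{SZ} with an extragradient update of the centers \cite{Nem}; for earlier methods that converge under very general block orders, see \cite{CE}. We have not found the imitation of complex eigenvalues by sampling, or the resulting rates, in the literature.

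Section 2 defines the sampling model and the class of methods. Section 3 proves the lower bound, and Section 4 gives the matching method. Section 5 restores the $\cO(1/N)$ rate for general problems, and Section 6 lists open questions.

\section{The problem of interest and the sampling model}

All norms are Euclidean or spectral, and $U_i$ is the orthogonal projection onto the $i$-th dual block. Throughout, $L>0$ is an upper bound on $\max_i\|A_i\|$, so that $\|A\|^2\le pL^2$.

A \emph{sampling} is a joint law of the indices $i_1,i_2,\dots$. Let $\pi^t_i$ be the probability that $i_t=i$ given the earlier indices, and let $\E_t$ be the corresponding conditional expectation. We use two measures of bias, each required to hold almost surely for all $t$:
\begin{gather}
|p\pi_i^t-1|\le\delta,\qquad i=1,\dots,p,\label{P}\\
(1-\kappa)A^TA\ \preceq\ p\sum_{i=1}^p\pi_i^tA_i^TA_i\ \preceq\ (1+\kappa)A^TA.\label{S}
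\end{gather}
Condition \eqref{P} describes a semi-random source in the sense of \cite{SV}. It implies the spectral condition \eqref{S} with $\kappa=\delta$. A method may know $\delta$ or $\kappa$, but it does not know $\pi^t$.

For $\hat z=(\hat x,\hat y)$ and $z=(x,y)$ in $Z=X\times Y$, let $Q_0(\hat z,z)=\cL(\hat x,y)-\cL(x,\hat y)$. On bounded sets we use the gap $g_0(\hat z)=\max_{z\in Z}Q_0(\hat z,z)$. Sections 3 and 4 concern the case where $X$ and $Y$ are the whole spaces, $h(x)=-\langle b,x\rangle$ and $J=0$. This is the linear system
\begin{equation}\label{sys}
A_1^Ty_1+\dots+A_p^Ty_p=b,
\end{equation}
which we assume consistent. Let $D$ be the distance from $y^1$ to its solution set, and write $r^t=A^Ty^t-b$ and $\hat r=A^T\hat y-b$.

On unbounded sets, the criterion of \cite{DL} asks for a small vector $v$ such that $\sup_z[Q_0(\hat z,z)-\langle v,\hat z-z\rangle]$ is small. For \eqref{sys} this supremum is finite only if the primal part of $v$ equals $\hat r$. This remains true after adding a function of $y$ inside the supremum, as the relaxed criterion of \cite{DL} does. Hence a lower bound on $\E\|\hat r\|$ applies to both criteria.

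\begin{definition}\label{lim}
An $N$-step \emph{linear incremental method} for \eqref{sys} is given by real numbers $c_{t,s}$ and $\gamma_t$, with $\sum_t\gamma_t=1$, and computes
\begin{equation}\label{class}
u^t=\sum_{s=1}^tc_{t,s}\,r^s,\qquad y^{t+1}=y^t+U_{i_t}Au^t\quad(1\le t\le N),\qquad \hat y=\sum_{t=1}^{N+1}\gamma_ty^t .
\end{equation}
The coefficients may depend on $N$, $p$, $L$, $D$, $\|A\|$, the norms $\|A_i\|$ and the bias level, but on nothing else.
\end{definition}

On \eqref{sys}, the RPD method started at $x^1=0$ reads
\begin{equation}\label{rpdlin}
u^t=\big(x^t+q_{t-1}(x^t-x^{t-1})\big)/\tau_t,\qquad x^{t+1}=x^t-r^{t+1}/\eta_t .
\end{equation}
It is therefore linear incremental for all parameter sequences and output weights. The same holds for SPDHG started at $x=0$ and configured for uniform sampling with a common dual stepsize. It also holds for accelerated coordinate descent \cite{Nes} on $\frac12\|A^Ty-b\|^2$ with a common block Lipschitz constant, whose iterates are $y^1$ plus fixed linear combinations of the sampled partial gradients.

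\section{The lower bound and its consequences}

Subsection 3.1 shows that biased sampling can imitate any small eigenvalue in a sector of the complex plane. Subsection 3.2 shows that no method can be fast on the whole sector.

\subsection{The hard systems and samplings}

Fix a linear incremental method. For a sequence $\epsilon=(\epsilon_t)$ of zeros and ones, define polynomials in $\lambda$ by
\begin{equation}\label{poly}
R_1=1,\qquad P_t=\sum_{s\le t}c_{t,s}R_s,\qquad R_{t+1}=R_t+\epsilon_t\lambda P_t .
\end{equation}
Then $R_t(0)=1$ and $\deg R_t\le\sum_{s<t}\epsilon_s$. Moreover, $P_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. We identify $\R^3$ with $\C\times\R$, and $\C\times\{0\}$ with $\C$. A bar denotes complex conjugation.

\begin{proposition}\label{imitate}
Let $3\le k\le p$, $0\le\kappa\le\cos(\pi/k)$, $\phi=\arcsin\kappa$ and $L,D>0$. Let $\lambda\in\C$ satisfy
\begin{equation}\label{sector}
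|\arg\lambda|\le\phi,\qquad 0<|\lambda|\le\tfrac12L^2\cos\phi .
\end{equation}
There are a system \eqref{sys} with $n=3$, $\|A_i\|=L$ for all $i$, $\|A\|=\sqrt p\,L$ and initial distance $D$, and a sampling satisfying \eqref{S}, with the following properties.
\begin{itemize}
\item[a)] The indicators $\epsilon_t$ of the events $i_t\le k$ are independent with mean $k/p$.
\item[b)] The residual $r^1$ is real, $r^1\ge D\sqrt{k|\lambda|}$, and $\E[r^t\mid\epsilon]=R_t(\lambda)\,r^1$ for all $t$.
\item[c)] If $\kappa\le1/2$, then \eqref{P} holds with $\delta=2\kappa$. If $k=p$, then the indices are independent.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\psi=\arg\lambda$, $\sigma=|\lambda|/\cos\psi$ and $\beta=\ii e^{\ii\psi}\sin\psi$. Since $1+\beta=e^{\ii\psi}\cos\psi$, we have
\[
\lambda=\sigma(1+\beta),\qquad |\beta|\le\kappa,\qquad |\lambda|\le\sigma\le L^2/2 .
\]
Put $a_j=e^{\ii\pi j/k}$. For $(u,s)\in\C\times\R$ define
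\[
A_j(u,s)=\big(\sqrt{2\sigma}\,\mathrm{Re}(\overline{a_j}u),\,Ls\big)\quad(j\le k),\qquad A_j(u,s)=(0,Ls)\quad(j>k).
\]
The coordinate $s$ serves only to fix the norms. For $j\le k$,
\begin{equation}\label{gram}
A_j^TA_j(u,s)=\big(\sigma(u+a_j^2\overline u),\,L^2s\big).
\end{equation}
The numbers $a_j^2$ are the $k$-th roots of unity, so $A^TA(u,s)=(k\sigma u,pL^2s)$. Hence $\|A_j\|=L$ for all $j$ and $\|A\|=\sqrt p\,L$. Take $y^1=0$ and $b=(-D\sqrt{k\sigma},0)$. The initial distance is then $D$, and $r^1=D\sqrt{k\sigma}$. All the vectors $r^t$ and $u^t$ lie in $\C$.

The disk $|w|\le\cos(\pi/k)$ lies in the convex hull of the $k$-th roots of unity. So for each $|w|\le\kappa$ we can fix a probability vector $\nu(w)$ on $\{1,\dots,k\}$ with $\sum_j\nu_j(w)a_j^2=w$. For $|w|\le1/2$ we choose
\begin{equation}\label{nu}
\nu_j(w)=\tfrac1k\big(1+2\,\mathrm{Re}(\overline w a_j^2)\big),
\end{equation}
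which qualifies because $\sum_ja_j^2=\sum_ja_j^4=0$ when $k\ge3$.

Now draw $\epsilon$ as in a). Set $w_t=\beta P_t(\lambda)/\overline{P_t(\lambda)}$, with $w_t=0$ if $P_t(\lambda)=0$. Given $\epsilon$, draw the indices independently: $i_t$ has law $\nu(w_t)$ if $\epsilon_t=1$, and is uniform on $\{k+1,\dots,p\}$ otherwise.

The earlier indices determine $w_t$ and are independent of $\epsilon_t$. Hence $p\pi_j^t=k\nu_j(w_t)$ for $j\le k$, and $p\pi^t_j=1$ for $j>k$. By \eqref{gram},
\[
p\sum_j\pi^t_jA_j^TA_j(u,s)=\big(k\sigma(u+w_t\overline u),\,pL^2s\big).
\]
The real linear map $u\mapsto w_t\overline u$ is symmetric with eigenvalues $\pm|w_t|$, which proves \eqref{S}. The first claim of c) follows from \eqref{nu}. The second holds because $\epsilon$ is deterministic when $k=p$.

We prove the identity in b) by induction. If it holds up to time $t$, then $\E[u^t\mid\epsilon]=P_t(\lambda)r^1$. Given $\epsilon$, the index $i_t$ is independent of $u^t$. Since $r^{t+1}=r^t+A_{i_t}^TA_{i_t}u^t$ and $r^1$ is real, \eqref{gram} gives
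\[
\E[r^{t+1}-r^t\mid\epsilon]=\epsilon_t\,\sigma\big(P_t(\lambda)+w_t\overline{P_t(\lambda)}\big)r^1=\epsilon_t\,\lambda P_t(\lambda)\,r^1 .
\]
This is the recursion \eqref{poly}.
\end{proof}

\subsection{The worst-case rate of linear incremental methods}

The next lemma provides one distribution of eigenvalues that is hard for all polynomials at once. We need this form because our polynomials are random.

\begin{lemma}\label{corner}
Let $0\le\phi<\pi/2$, $\alpha=1-\phi/\pi$ and $1/2\le\rho<1$. There is a probability measure $\mathsf m$ on
\[
\{\Lambda\in\C:\ |\arg\Lambda|\le\phi,\ (1-\rho)^{2\alpha}\le|\Lambda|\le5\}
\]
such that $\int|R|\,d\mathsf m\ge\rho^K$ for every integer $K\ge0$ and every polynomial $R$ of degree at most $K$ with $R(0)=1$.
\end{lemma}

\begin{proof}
For $0<|\zeta|\le1$ define, with the principal branch,
\[
\Lambda(\zeta)=\frac{(1-\rho)^{2\alpha}}{\rho}-\frac{(1-\zeta)^{2\alpha}}{\zeta}.
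\]
The first term lies in $[(1-\rho)^{2\alpha},1]$. For $\zeta=e^{\ii\omega}$ with $0\le\omega\le2\pi$, we have $1-\zeta=2\sin(\omega/2)e^{\ii(\omega-\pi)/2}$, and so
\[
-(1-\zeta)^{2\alpha}/\zeta=\big(2\sin(\omega/2)\big)^{2\alpha}e^{\ii(1-\alpha)(\pi-\omega)} .
\]
This number has modulus at most $4$ and lies in the sector of half-angle $\phi$. In particular its real part is nonnegative. Therefore $\Lambda$ maps the unit circle into the stated set. Let $\mathsf m$ be the image under $\Lambda$ of the Poisson measure of the point $\rho$.

The function $f(\zeta)=\zeta^KR(\Lambda(\zeta))$ has a removable singularity at $0$. It is thus analytic in the unit disk and continuous on its closure. Since $\Lambda(\rho)=0$, the Poisson formula gives $\rho^K=|f(\rho)|\le\int|R|\,d\mathsf m$.
\end{proof}

Combining the last two results yields the main theorem.

\begin{theorem}\label{lower}
Let $3\le k\le p$, $0\le\kappa\le\cos(\pi/k)$, $N\ge p/k$ and $L,D>0$. For every $N$-step linear incremental method there are a system \eqref{sys} with $n=3$, $\|A_i\|=L$ for all $i$, $\|A\|=\sqrt p\,L$ and initial distance $D$, and a sampling satisfying \eqref{S}, such that
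\begin{equation}\label{lb}
\E\|\hat r\|\ \ge\ \frac{\sqrt k\,(1-\kappa^2)^{1/4}}{13}\,LD\,\Big(\frac{p}{kN}\Big)^{\alpha(\kappa)} .
\end{equation}
If $\kappa\le1/2$, the sampling also satisfies \eqref{P} with $\delta=2\kappa$. If $k=p$, its indices are independent and the same bound holds for $\|\E\hat r\|$.
\end{theorem}

\begin{proof}
All systems in Proposition \ref{imitate} have the same norms and initial distance, so the method uses the same coefficients on all of them. Let $R=\sum_t\gamma_tR_t$ and $K=\sum_{t\le N}\epsilon_t$. Then $R(0)=1$ and $\deg R\le K$, and the law of $(R,K)$ does not depend on $\lambda$.

Let $\phi=\arcsin\kappa$, $\rho=1-p/(2kN)$ and $\lambda_0=L^2\cos\phi/10$. Apply Lemma \ref{corner} to $\Lambda\mapsto R(\lambda_0\Lambda)$ and take expectations:
\[
\int\E|R(\lambda_0\Lambda)|\,d\mathsf m(\Lambda)\ \ge\ \E\rho^K=\Big(1-\frac1{2N}\Big)^N\ \ge\ \frac12 .
\]
Hence some $\lambda=\lambda_0\Lambda$ satisfies \eqref{sector}, $|\lambda|\ge\lambda_0(1-\rho)^{2\alpha(\kappa)}$ and $\E|R(\lambda)|\ge1/2$. For the corresponding system and sampling, Jensen's inequality and Proposition \ref{imitate} b) give
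\[
\E\|\hat r\|\ge\E\big\|\E[\hat r\mid\epsilon]\big\|=r^1\,\E|R(\lambda)|\ge\tfrac12D\sqrt{k\lambda_0}\,\Big(\frac p{2kN}\Big)^{\alpha(\kappa)} .
\]
This implies \eqref{lb}, because $4\sqrt{10}<13$. The remaining claims follow from Proposition \ref{imitate} c) and the fact that $\epsilon$ is deterministic for $k=p$.
\end{proof}

We next specialize the theorem to condition \eqref{P}, and also record what happens when RPD is run with constant parameters.

\begin{corollary}\label{corP}
Let $p\ge3$ and $0<\delta\le1$.
\begin{itemize}
\item[a)] For $N\ge p$ and every $N$-step linear incremental method, some system as in Theorem \ref{lower} and some sampling satisfying \eqref{P} give $\E\|\hat r\|\ge\frac1{25}LD\,(p/N)^{\alpha(\delta/2)}$.
\item[b)] For $N\ge1$ and every such method, some such system and some independent indices satisfying \eqref{P} give $\|\E\hat r\|\ge\frac1{14}\|A\|D\,N^{-\alpha(\delta/2)}$.
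\item[c)] For RPD with any constant parameters $q\ge0$ and $\eta,\tau>0$, there are one such system and one sequence of independent indices satisfying \eqref{P} for which $\|\E x^N\|$, $\|\E r^N\|$ and $\|\frac1N\sum_{t=2}^{N+1}\E r^t\|$ grow exponentially in $N$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts a) and b) are Theorem \ref{lower} with $\kappa=\delta/2$ and with $k=3$ and $k=p$, respectively.

For c), use Proposition \ref{imitate} with $k=p$ and $\kappa=\delta/2$; its construction does not involve the horizon. By \eqref{rpdlin} and \eqref{poly}, the numbers $\chi_t=\E x^t$ satisfy $\chi_1=0$, $\chi_2=-r^1/\eta\ne0$ and
\[
\chi_{t+1}-2\chi_t+\chi_{t-1}=-\frac{\lambda}{\eta\tau}\big((1+q)\chi_t-q\chi_{t-1}\big),\qquad t\ge2 .
\]
For $s>0$ let $v=se^{\ii(\pi/2-\phi/4)}$, $v'=-v/(1+(1+q)v)$ and $\lambda=\eta\tau vv'$. The characteristic roots are $1+v$ and $1+v'$. As $s\to0$, we have $\lambda\to0$ and $\arg\lambda\to-\phi/2$. So for small $s$ condition \eqref{sector} holds, and $|1+v'|<1<|1+v|$. Thus $\chi_t$ is a nonzero multiple of $(1+v)^{t-1}-(1+v')^{t-1}$. The claims follow because $\E r^{t+1}=\eta(\chi_t-\chi_{t+1})$.
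\end{proof}

Since $1-\alpha(\delta/2)\ge\delta/(2\pi)$, part a) shows that a linear incremental method can guarantee $\E\|\hat r\|=\cO(pLD/N)$ at a horizon $N\ge2p$ only if $\delta=\cO(1/\log(N/p))$. Tuning to $\delta$ and $N$, scheduled restarts and longer memory do not change this, because Definition \ref{lim} allows all of them. Part b) shows that the loss is present in the mean of the output, so averaging independent runs of the same method under the same sampling does not remove it.

\section{A linear incremental method with the optimal exponent}

In this section we show that the exponent in Theorem \ref{lower} is attained. RPD integrates the residual twice, once in $x$ and once in $y$. The method below integrates it a fractional number $2a<2$ of times, which leaves enough phase margin to absorb the bias.

Fix $0<\kappa<1$ and $N\ge p$, and set
\begin{equation}\label{par}
\varepsilon=\frac{1-\kappa}{6\ln(eN/p)},\qquad \kappa'=\frac{\kappa}{1-3\varepsilon},\qquad a=\alpha(\kappa'),\qquad c=\frac1{L^2}\Big(\frac{\varepsilon^2\kappa^2}{16p}\Big)^{2a}.
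\end{equation}
Then $\kappa'\le2\kappa/(1+\kappa)<1$, $a\in(1/2,1)$ and $\sin(a\pi)=\kappa'$. With $K=\lceil N/3\rceil$, define real coefficients $g_j$ and $w_t$ by
\[
W(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2a},\qquad G=c(W-1)=\sum_{j\ge1}g_j\zeta^j,\qquad \Gamma(\zeta)=\zeta\Big(\frac{1-\zeta^K}{K(1-\zeta)}\Big)^3=\sum_{t=1}^Nw_t\zeta^t .
\]

\begin{alg}[Fractional integration method for \eqref{sys}]\label{frac}
For $t=1,\dots,N$ compute
\[
u^t=-\sum_{j<t}g_{t-j}s^j,\qquad y^{t+1}=y^t+U_{i_t}Au^t,\qquad v^t=p(y^{t+1}-y^t),\qquad s^t=r^1+A^Tv^t .
\]
Output $\hat y=y^1+\sum_{t=1}^Nw_tv^t$.
\end{alg}

This method is linear incremental, because $s^t=r^1+p(r^{t+1}-r^t)$. Since $\sum_tw_t=1$, its final residual is $\hat r=\sum_tw_ts^t$. We first estimate its transfer functions.

\begin{lemma}\label{transfer}
For $0\le\lambda\le pL^2$, the functions $S_\lambda=1/(1+\lambda G)$ and $T_\lambda=1-S_\lambda$ are analytic and bounded in the unit disk. For $0<|\omega|<\pi$,
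\[
|T_\lambda(e^{\ii\omega})|\le\frac{1-2\varepsilon}{\kappa},\qquad
\sqrt\lambda\,|S_\lambda(e^{\ii\omega})|\le\frac{|\omega|^a}{\kappa\sqrt c},\qquad
\frac1{2\pi}\int_{-\pi}^{\pi}|T_\lambda|^2d\omega\le\frac{\varepsilon^2}{4p}\Big(1+\frac\lambda{L^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\chi=c\lambda$. Since $2a\ge1$, we have $\chi\le\varepsilon$. In the sum $1+\lambda G=(1-\chi)+\chi W$, the angle between the two terms is at most $a\pi$. Hence, throughout the disk,
\begin{equation}\label{den}
|1+\lambda G|\ge\kappa'\max\{1-\chi,\ \chi|W|\}\ge\kappa\max\{1,\ \chi|W|\}.
\end{equation}
This proves analyticity and boundedness. As $|\lambda G|\le\chi|W|+\chi$, the first inequality in \eqref{den} gives
\[
|T_\lambda|\le\frac1{\kappa'(1-\chi)}\le\frac{1-3\varepsilon}{\kappa(1-\varepsilon)}\le\frac{1-2\varepsilon}\kappa .
\]
On the circle, $|W|=|\cot(\omega/2)|^{2a}$. The right side of \eqref{den} is at least $\kappa\sqrt{\chi\max\{1,|W|\}}$, and $\min\{1,|\tan(\omega/2)|\}\le|\omega|$. This gives the second bound.

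Finally, $|W|+1\le2(\pi/|\omega|)^{2a}$, so $|T_\lambda|\le\kappa^{-1}\min\{1,2\chi(\pi/|\omega|)^{2a}\}$. The mean of $|T_\lambda|^2$ is therefore at most
\[
\frac1{\kappa^2}\int_0^\infty\min\{1,4\chi^2x^{-4a}\}\,dx\le\frac{4\chi^{1/(2a)}}{\kappa^2}=\frac{\varepsilon^2}{4p}\Big(\frac\lambda{L^2}\Big)^{1/(2a)},
\]
and the third bound follows from $1/(2a)\le1$.
\end{proof}

\begin{theorem}\label{upper}
Let $0<\kappa<1$ and $N\ge p$. For every consistent system \eqref{sys} with $\max_i\|A_i\|\le L$ and every sampling satisfying \eqref{S}, Algorithm \ref{frac} gives
\[
\big(\E\|\hat r\|^2\big)^{1/2}\le C_\kappa\,LD\,(p/N)^{\alpha(\kappa)}\ln^3(eN/p),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto the range of $A$. Let $e=y^*-y^1$, where $y^*$ is the solution nearest to $y^1$, so that $\|e\|=D$ and $r^1=-A^Te$. Put
\[
d^t=Au^t,\qquad \beta^t=\E_t[Pv^t]-d^t,\qquad \xi^t=Pv^t-\E_t[Pv^t],\qquad f^t=e-\beta^t-\xi^t .
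\]
For any $u$, condition \eqref{S} gives
\[
\langle Au,\beta^t\rangle=u^T\Big(p\sum_i\pi_i^tA_i^TA_i-A^TA\Big)u^t\le\kappa\|Au\|\,\|d^t\| .
\]
It also gives $\E_t\|v^t\|^2=p^2\sum_i\pi^t_i\|A_iu^t\|^2\le2p\|d^t\|^2$. Since $\beta^t$ lies in the range of $A$ and $v^t$ is supported on one block,
\begin{equation}\label{noise}
\|\beta^t\|\le\kappa\|d^t\|,\qquad \E_t\|\xi^t\|^2\le2p\|d^t\|^2,\qquad \E_t\|A^T\xi^t\|^2\le2pL^2\|d^t\|^2 .
\end{equation}

We have $s^t=A^T(d^t-f^t)$, and hence $d^t=-AA^T\sum_{j<t}g_{t-j}(d^j-f^j)$. Solving this recursion gives
\[
d=Tf,\qquad s=-A^TSf .
\]
Here $T$ and $S$ act on the eigenspace of $AA^T$ with eigenvalue $\lambda$ by causal convolution with the Taylor coefficients of $T_\lambda$ and $S_\lambda$.

For a random sequence write $\|f\|_N^2=\E\sum_{t=1}^N\|f^t\|^2$. These quantities are finite, because the sample space is finite. The $\xi^t$ are martingale differences, so Parseval's identity, the third bound of Lemma \ref{transfer} and \eqref{noise} give $\|T\xi\|_N\le\varepsilon\|d\|_N$. Applying the first bound of the lemma to $e-\beta$, we get
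\[
\|d\|_N\le\frac{1-2\varepsilon}\kappa\big(\sqrt ND+\kappa\|d\|_N\big)+\varepsilon\|d\|_N .
\]
Therefore
\begin{equation}\label{dN}
\|d\|_N\le\sqrt ND/(\kappa\varepsilon).
\end{equation}

Next, $\hat r=-\sum_{j=1}^NA^TH_j(AA^T)f^j$, where the numbers $H_j(\lambda)$ are the Fourier coefficients of $\Gamma(e^{\ii\omega})S_\lambda(e^{-\ii\omega})$. Note that $|\Gamma(e^{\ii\omega})|\le\min\{1,(\pi/(K|\omega|))^3\}$. Let $B=(\pi/K)^a/(\kappa\sqrt c)$. The second bound of Lemma \ref{transfer} and the substitution $\omega=\pi x/K$ give
\begin{align*}
\lambda\sum_jH_j(\lambda)^2&\le\frac{B^2}K\int_0^\infty x^{2a}\min\{1,x^{-6}\}\,dx\le\frac{B^2}K,\\
\sqrt\lambda\,|H_j(\lambda)|&\le\frac BK\int_0^\infty x^{a}\min\{1,x^{-3}\}\,dx\le\frac{2B}K .
\end{align*}
We apply the first estimate to $e-\beta$, by the Cauchy--Schwarz inequality in each eigenspace. We apply the second to $\xi$, by orthogonality of martingale differences. Using \eqref{noise}, \eqref{dN}, $K\ge N/3$ and $N\ge p$, we obtain
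\[
\big(\E\|\hat r\|^2\big)^{1/2}\le\frac B{\sqrt K}\big(\sqrt ND+\kappa\|d\|_N\big)+\frac{2B}K\sqrt{2p}\,\|d\|_N\le\frac{12BD}{\kappa\varepsilon}.
\]
By \eqref{par}, $B\le48\pi\varepsilon^{-2}\kappa^{-3}L(p/N)^a$. Moreover, $\kappa'-\kappa\le3\varepsilon$, and $\alpha$ is Lipschitz on $[0,2\kappa/(1+\kappa)]$. So $(N/p)^{\alpha(\kappa)-a}$ is bounded by a constant depending only on $\kappa$, which completes the proof.
\end{proof}

\begin{corollary}\label{exact}
Let $0<\kappa<1$, $p\ge\max\{3,\pi/\arccos\kappa\}$ and $N\ge p$. Let $\mathcal E_N$ be the infimum, over $N$-step linear incremental methods, of the worst value of $\E\|\hat r\|$ over systems with $\max_i\|A_i\|\le L$ and initial distance at most $D$, and over samplings satisfying \eqref{S}. Then, with positive constants depending only on $\kappa$,
\[
c_\kappa\,(p/N)^{\alpha(\kappa)}\ \le\ \frac{\mathcal E_N}{LD}\ \le\ C_\kappa\,(p/N)^{\alpha(\kappa)}\ln^3(eN/p).
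\]
\end{corollary}

\begin{proof}
Use Theorem \ref{upper}, and Theorem \ref{lower} with $k=\max\{3,\lceil\pi/\arccos\kappa\rceil\}$.
\end{proof}

Under condition \eqref{P} with $0<\delta<1$ and $p\ge3$, Corollary \ref{corP} and Theorem \ref{upper} place the optimal exponent of the class between $\alpha(\delta)$ and $\alpha(\delta/2)$. The loss in the exponent is therefore of exact order $\delta$.

\section{Restoring the $\cO(1/N)$ rate for general saddle point problems}

We return to problem \eqref{spp} and extend $h$ and $J_i$ by $+\infty$ outside $X$ and $Y_i$. We assume that a saddle point $z^*=(x^*,y^*)$ exists, with value $\cL^*$, and that \eqref{P} holds with $\delta<1$.

In a linear incremental method, a block that is drawn more often moves faster. The next method gives each block a center whose step is weighted by the time since that block was last drawn. Set
\[
\mu=1-\delta,\qquad \theta=\frac{\mu^2}{28p},\qquad N_0=\Big\lceil\frac{2p\ln p}\mu\Big\rceil,\qquad \ell_i^t(v)=J_i(v)-\langle A_ix^t,v\rangle .
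\]

\begin{alg}[Time-stamped primal-dual method]\label{stamp}
Choose $\eta,\tau>0$ with $\eta\tau\ge4L^2$. As in \cite{DL}, start from a point $z^0\in Z$ with $y^0\in\argmax_y\,\langle Ax^0,y\rangle-J(y)$. As a warm-up, perform Steps 1 and 2 a total of $N_0$ times from $y^0$, with the centers $(\tilde x,\tilde y)$ fixed at $z^0$. Call the result $y^1$, and set $(\tilde x^1,\tilde y^1)=z^0$. For $t=1,\dots,N$:
\begin{enumerate}
\item Compute $x^t=\argmin_x\ h(x)+\langle Ax,y^t\rangle+\frac\eta2\|x-\tilde x^t\|^2$.
\item For $i=i_t$, compute $y_i^{t+1}=\argmin_v\ \ell_i^t(v)+\frac\tau2\|v-\tilde y_i^t\|^2+\frac\tau2\|v-y_i^t\|^2$.
\item Let $t'$ be the last time in $\{1,\dots,t-1\}$ at which $i$ was drawn, or $0$ if there is none. Compute
\[
\tilde y_i^{t+1}=\argmin_v\ \theta\sum_{s=t'+1}^t\ell_i^s(v)+\tfrac\tau2\|v-\tilde y^t_i\|^2,\qquad \tilde x^{t+1}=\tilde x^t+\theta(x^t-\tilde x^t).
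\]
\end{enumerate}
The other blocks of $y$ and $\tilde y$ stay unchanged. Output $\hat z=\frac1N\sum_{t=1}^N(x^t,y^t)$.
\end{alg}

An iteration solves one primal subproblem and two subproblems of the drawn block. Step 3 needs only the running sum of the $x^s$, together with $t'$ and $A_i\sum_{s\le t'}x^s$, which block $i$ can store.

Write $\|z\|_{\eta,\tau}^2=\eta\|x\|^2+\tau\|y\|^2$. Rescaling $x$ and $y$ reduces the analysis to the case $\eta=\tau=1$ and $\|A_i\|\le1/2$. We assume this in Proposition \ref{path}, Lemma \ref{mean} and the proof of Theorem \ref{robust}.

Let $\psi_i^t(v)=\ell_i^t(v)+\frac12\|v-\tilde y_i^t\|^2$, and denote its minimizer by $\tilde y_i^t+e_i^t$. Put
\[
G_i^t=\psi_i^t(y_i^t)-\min\psi_i^t,\qquad G^t=\sum_iG_i^t,\qquad \Delta^t=\tilde y^{t+1}-\tilde y^t .
\]
For each $i$, cut $\{1,\dots,N\}$ after every time at which $i$ is drawn, and call the pieces the \emph{windows} of $i$. Let $\Sigma$ be the sum of $\|\sum_{t\in I}e_i^t\|^2$ over all blocks $i$ and all windows $I$ of $i$. Our first estimate holds for every sequence of indices.

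\begin{proposition}\label{path}
For all $z\in Z$, we have $NQ_0(\hat z,z)\le\frac1{2\theta}\big(\|z-z^0\|^2-\|x-\tilde x^{N+1}\|^2\big)+\Xi$, where
\[
\Xi=\theta\Sigma+\sum_{t=1}^N\Big[G^t-\tfrac12\|x^t-\tilde x^t\|^2-\tfrac12\|y^t-\tilde y^t\|^2-\tfrac12\|e^t\|^2-\tfrac1{4\theta}\|\Delta^t\|^2\Big].
\]
\end{proposition}

\begin{proof}
By convexity,
\begin{equation}\label{split}
NQ_0(\hat z,z)\le\sum_t\big[\cL(x^t,y^t)-\cL(x,y^t)\big]+\sum_i\sum_t\big[\ell_i^t(y_i^t)-\ell_i^t(y_i)\big].
\end{equation}
By Step 1, $\tilde x^t-x^t$ is a subgradient of $\cL(\cdot,y^t)$ at $x^t$. So the $t$-th term of the first sum is at most
\[
\langle\tilde x^t-x^t,x^t-x\rangle=\tfrac1{2\theta}\big(\|x-\tilde x^t\|^2-\|x-\tilde x^{t+1}\|^2\big)-\big(1-\tfrac\theta2\big)\|x^t-\tilde x^t\|^2 .
\]

Now fix a block $i$ and a window $I$. On $I$ the center $\tilde y_i^t$ has a constant value $c$. Let $c^+$ minimize $\theta\sum_{t\in I}\ell_i^t(v)+\frac12\|v-c\|^2$. If $I$ ends with a draw of $i$, then $c^+$ is the next center. Strong convexity gives
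\[
\sum_{t\in I}\big[\ell_i^t(c^+)-\ell_i^t(y_i)\big]\le\tfrac1{2\theta}\big(\|y_i-c\|^2-\|y_i-c^+\|^2-\|c^+-c\|^2\big).
\]
Since $-e_i^t$ is a subgradient of $\ell_i^t$ at $c+e_i^t$, the definition of $G_i^t$ gives
\[
\ell_i^t(y_i^t)-\ell_i^t(c^+)\le G_i^t-\tfrac12\|y_i^t-c\|^2-\tfrac12\|e_i^t\|^2+\langle e_i^t,c^+-c\rangle .
\]
The inner products sum over $I$ to at most $\theta\|\sum_{t\in I}e_i^t\|^2+\frac1{4\theta}\|c^+-c\|^2$. Insert these bounds into \eqref{split}, telescope over the windows, and drop the remaining nonpositive terms.
\end{proof}

To control $\Xi$ we use the potential
\[
\Phi(y,\tilde z)=\tfrac12\|y-\tilde y\|^2-\min_x\big[\cL(x,y)+\tfrac12\|x-\tilde x\|^2\big],\qquad \Phi^t=\Phi(y^t,\tilde z^t).
\]

\begin{lemma}\label{mean}
We have $\E\,\Xi\le\frac{2p}\mu\,\E[\Phi^1-\Phi^{N+1}]$ and $\E\Phi^1+\cL^*\le\|y^*-y^0\|^2$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the conjugate of $h+\frac12\|\cdot\|^2$. Then
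\[
\Phi(y,\tilde z)=J(y)+\tfrac12\|y-\tilde y\|^2+\varphi(\tilde x-A^Ty)-\tfrac12\|\tilde x\|^2 .
\]
The gradient of $\varphi$ is $1$-Lipschitz and equals $x^t$ at $\tilde x^t-A^Ty^t$. Let $i=i_t$, $d=y_i^{t+1}-y_i^t$ and $g=\tilde x^{t+1}-\tilde x^t$. In iteration $t$, the last two terms of $\Phi$ together increase by at most
\[
-\langle A_ix^t,d\rangle+\langle x^t-\tilde x^t,g\rangle+\tfrac12\|g\|^2+\tfrac14\|d\|^2 .
\]
For the second term of $\Phi$ we use
\[
\tfrac12\|y_i^{t+1}-\tilde y_i^{t+1}\|^2\le\tfrac12\|y_i^{t+1}-\tilde y_i^t\|^2+\|y_i^t-\tilde y_i^t\|\,\|\Delta^t\|+\tfrac14\|d\|^2+\tfrac32\|\Delta^t\|^2 .
\]
In Step 2, compare $y_i^{t+1}$ with the midpoint of $y_i^t$ and the minimizer of $\psi_i^t$. As $\psi_i^t$ is $1$-strongly convex, this shows that $\psi_i^t(y_i^{t+1})+\frac12\|d\|^2\le\psi_i^t(y_i^t)-\frac12G_i^t$. Altogether,
\begin{equation}\label{desc}
\Phi^{t+1}-\Phi^t\le-\tfrac12G_i^t+2\theta\|x^t-\tilde x^t\|^2+\tfrac\mu8\|y_i^t-\tilde y_i^t\|^2+\big(\tfrac2\mu+\tfrac32\big)\|\Delta^t\|^2 .
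\end{equation}
Take expectations using $\mu/p\le\pi_i^t\le2/p$, multiply by $2p/\mu$, and recall that $\theta=\mu^2/(28p)$:
\begin{equation}\label{Gsum}
\E G^t\le\tfrac{2p}\mu\E[\Phi^t-\Phi^{t+1}]+\E\Big[\tfrac17\|x^t-\tilde x^t\|^2+\tfrac12\|y^t-\tilde y^t\|^2+\tfrac1{4\theta}\|\Delta^t\|^2\Big].
\end{equation}

To bound $\Sigma$, let $M_i^t$ be the sum of $e_i^s$ over the times $s\le t$ in the window of $i$ that contains $t$. This vector is determined before $i_t$ is drawn, so $\E\Sigma\ge\frac\mu p\E\sum_{i,t}\|M_i^t\|^2$. Telescoping within the windows gives
\[
\Sigma\le2\sum_{i,t}\|M_i^t\|\,\|e_i^t\|\le\frac\mu{2p}\sum_{i,t}\|M_i^t\|^2+\frac{2p}\mu\sum_t\|e^t\|^2 .
\]
Hence $\theta\,\E\Sigma\le\frac{4p\theta}\mu\E\sum_t\|e^t\|^2\le\frac12\E\sum_t\|e^t\|^2$. Together with \eqref{Gsum}, this proves the first claim.

During the warm-up the centers do not move, so \eqref{desc} holds with only its first term on the right. Let $V=\Phi(y,z^0)+\cL^*-\frac12\|y^*-y^0\|^2$ at the current point $y$, and let $G$ be the current value of $\sum_iG_i$. The inequality $\cL(\cdot,y^*)\ge\cL^*$ and the convexity of $\varphi$ give $V\le\Phi(y,z^0)-\Phi(y^*,z^0)\le G$. So the conditional mean of the next value of $V$ is at most $(1-\frac\mu{2p})V$.

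By the choice of $y^0$, we have $\cL(x,y^0)\ge\cL^*+\langle A(x-x^0),y^0-y^*\rangle$ for all $x$. Thus initially $V\le\frac12\|A^T(y^0-y^*)\|^2\le\frac p8\|y^0-y^*\|^2$. After $N_0$ steps, $\E V\le\frac18\|y^0-y^*\|^2$, which proves the second claim.
\end{proof}

\begin{theorem}\label{robust}
Suppose that \eqref{spp} has a saddle point $z^*$ and that all draws, including those of the warm-up, satisfy \eqref{P} with $\delta<1$. Then Algorithm \ref{stamp} gives
\[
\E\sup_{z\in Z}\Big[Q_0(\hat z,z)-\frac{14p}{\mu^2N}\|z-z^0\|_{\eta,\tau}^2\Big]\le\frac{4p}{\mu^2N}\|z^*-z^0\|_{\eta,\tau}^2 .
\]
\end{theorem}

\begin{proof}
Let $R=\|z^*-z^0\|$ and $F=\E\|x^*-\tilde x^{N+1}\|^2$. Taking $x=x^*$ in the definition of $\Phi$ shows that $\Phi^{N+1}+\cL^*\ge-\frac12\|x^*-\tilde x^{N+1}\|^2$. So Lemma \ref{mean} gives $\E\,\Xi\le\frac1{14\theta}(R^2+F/2)$.

Since $Q_0(\hat z,z^*)\ge0$, Proposition \ref{path} with $z=z^*$ yields $F\le R^2+\frac17(R^2+F/2)$, and hence $F\le2R^2$. Therefore $\E\,\Xi\le4pR^2/\mu^2$. As $\Xi$ does not depend on $z$, the theorem follows from Proposition \ref{path}.
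\end{proof}

\begin{corollary}\label{final}
Under the assumptions of Theorem \ref{robust}, the following hold.
\begin{itemize}
\item[a)] If $X$ and $Y$ have diameters at most $\Omega_X$ and $\Omega_Y$, and we set $\eta=2L\Omega_Y/\Omega_X$ and $\tau=2L\Omega_X/\Omega_Y$, then
\[
\E[g_0(\hat z)]\le\frac{72\,pL\,\Omega_X\Omega_Y}{(1-\delta)^2N}.
\]
\item[b)] For the system \eqref{sys}, with $x^0=0$, $\eta\tau=4L^2$ and $y^0$ at distance $D$ from the solution set,
\[
\big(\E\|\hat r\|^2\big)^{1/2}\le\frac{64\,pLD}{(1-\delta)^2N}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
In a), $\|z-z^0\|_{\eta,\tau}^2\le4L\Omega_X\Omega_Y$ for all $z\in Z$. In b), let $y^*$ be the solution nearest to $y^0$, so that $z^*=(0,y^*)$ is a saddle point and $Q_0(\hat z,(x,y^*))=-\langle x,\hat r\rangle$. Put $\rho=p/(\mu^2N)$. Maximizing over $x$ in Theorem \ref{robust} gives $\E\|\hat r\|^2/(56\rho\eta)\le18\rho\tau D^2$, which implies the claim.
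\end{proof}

For fixed $0<\delta<1$ and $p\ge3$, Corollaries \ref{corP} a) and \ref{final} b) separate Algorithm \ref{stamp} from all linear incremental methods by a power of $N$, on the same problems and under the same sampling condition. On bounded sets, the bound of \cite{DL} is of order $p^{3/2}\|A\|\Omega_X\Omega_Y/N$ for a relaxed gap under uniform sampling. Corollary \ref{final} a) is of order $p\max_i\|A_i\|\,\Omega_X\Omega_Y/N$ for the expected gap itself and allows biased sampling, at the price of $N_0$ warm-up iterations.

\section{Concluding remarks}

We have shown that the $\cO(1/N)$ rate of RPD on unbounded problems does not extend to sampling that is only close to uniform. With at least three blocks, any fixed level of time-varying bias lowers the worst-case exponent of every linear incremental method. Under the spectral condition, and with enough blocks, the best exponent in this class is $1-\arcsin(\kappa)/\pi$. Weighting the updates by elapsed time removes the loss for every $\delta<1$.

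Several questions remain. Under condition \eqref{P} we have located the optimal exponent only between $\alpha(\delta)$ and $\alpha(\delta/2)$, and we do not know whether a logarithmic factor is needed in Theorem \ref{upper}. Our lower bound also relies on three blocks and on the linear form \eqref{class} of the updates. It therefore leaves open the case $p=2$, as well as the worst-case rate of RPD when the sets are bounded or $J$ is strongly convex.

\end{document}
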